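# One interval, every realization: the optimal accuracy of conditional inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin and Rothenhäusler proved that Wald intervals for conditional parameters have conditional coverage tending in probability to the nominal level, provided a consistent variance estimator is available. We replace this limit by a finite-sample coverage formula with remainder $O(1/n)$, which holds for each realization of the attributes.

The interval combines a new variance estimator with a small randomized continuity correction. Under moment conditions, its undercoverage is $O(1/n)$, with no smoothness, design or Cramér condition. If the conditional mean of the influence function is $\beta$-Hölder on $[0,1]^d$, the coverage error is $O(n^{-\min(2\beta/d,\,1)})$ for every configuration of the attributes, without knowledge of $\beta$. A matching lower bound for the conditional mean shows that no procedure controls undercoverage and relative excess length at a faster rate, for any $\beta$ and $d$. For general asymptotically linear estimators, we obtain the original conclusion under second moments, without assuming a consistent regression step.

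## 1 Introduction

A conditional confidence interval is meant to describe the units that were actually observed. Its guarantee should therefore hold at their attribute values, at the sample size at hand. The difficulty is the standard error. It depends on the conditional mean of the influence function, which is unknown and can be estimated only slowly.

In this paper, we determine how accurate conditional inference can be, and we construct intervals that attain this accuracy.

### 1.1 Conditional parameters and conditional coverage

We observe data $D_i$ and attributes $Z_i$, $i=1,\dots,n$, and condition on $\mathbf Z=(Z_1,\dots,Z_n)$. For an estimating function $s$, the conditional parameter $\theta_n^{\rm cond}$ solves

$$\sum_{i=1}^n \mathbb E[s(D_i,\theta)\mid Z_i]=0. \tag{1.1}$$

Jin and Rothenhäusler (2021) take the pairs $(D_i,Z_i)$ to be i.i.d. and assume

$$\sqrt n(\hat\theta_n-\theta^0)=\frac1{\sqrt n}\sum_i\phi(D_i)+o_P(1),\qquad \sqrt n(\theta_n^{\rm cond}-\theta^0)=\frac1{\sqrt n}\sum_i\varphi(Z_i)+o_P(1), \tag{1.2}$$

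where $\theta^0$ is the super-population parameter and $\varphi(Z)=\mathbb E[\phi(D)\mid Z]$. Let $\sigma^2=\mathbb E(\phi(D)-\varphi(Z))^2$. Their Theorem 2.4 states that if $\mathbb E\phi^4<\infty$ and $\hat\sigma\to\sigma>0$ in probability, then

$$\mathbb P\big(|\hat\theta_n-\theta_n^{\rm cond}|\le z_{1-\alpha/2}\hat\sigma/\sqrt n\mid \mathbf Z\big)=1-\alpha+o_P(1). \tag{1.3}$$

This statement gives no rate and allows an unspecified exceptional set of realizations. Consistency of $\hat\sigma$ is derived from the assumed consistency of a nonparametric regression.

### 1.2 Our contributions

**A finite-sample coverage formula.** For smooth functions of means and for estimating equations, we compute the conditional coverage up to $O(1/n)$ (Theorem 2.4 and Corollary 3.1). The unknown conditional mean enters through one nonnegative number $b_n$, which can only increase coverage.

**Variance estimation for arbitrary attributes.** On any attribute space, we bound $b_n$ by the approximation errors of $\varphi$ in an ordered dictionary, with no tuning parameter (Proposition 2.8). On $[0,1]^d$, we obtain $b_n=O(n^{-\min(2\beta/d,1)})$ for all configurations and all $\beta>0$ at once (Proposition 2.9).

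**Optimality.** The rate $n^{-\min(2\beta/d,1)}$ is minimax among all confidence sets, including randomized ones (Theorem 3.3). There is no logarithmic gap, even at $\beta=d/2$.

**Weaker conditions for (1.3).** Under (1.2), second moments and consistent estimates of the influence values suffice (Theorem 2.6 and Proposition 2.8).

### 1.3 Related work

**Conditional parameters.** Abadie et al. (2014) estimate $\sigma^2$ by matching and prove marginal validity. The published version of the source paper (Jin and Rothenhäusler, 2024) retains (1.3) and adds parallel asymptotic results for fixed attributes. Even when $\phi$ is known, the sample-split variance estimator of Jin and Rothenhäusler (2021) has bias equal to the mean squared error of the regression. Over Hölder balls, this error is at best of order $n^{-2\beta/(2\beta+d)}$ (Stone, 1982), which is slower than our rate for every $\beta$ and $d$.

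**Conservative quadratic forms.** Positive semidefinite forms with a calibrated diagonal are known to give upward-biased variance estimators; see Fogarty (2018). Closest to ours are the graph-Laplacian estimators of Bai et al. (2026), who also use a spectral constraint. A Laplacian uses only first differences, so on a grid its bias is at least of order $n^{-2/d}$ for some linear $\varphi$. The regression-based estimators of Cattaneo et al. (2018) and Kline et al. (2020) remove richer mean functions but need leverage bounds. We avoid such bounds by adapting the leverage-capping reweighting of Cohen et al. (2015). The multilevel use of vanishing moments is familiar from wavelet constructions such as Tausch and White (2003).

**Nonparametric variance estimation.** The exponent $2\beta/d$ appears for regular grids in Wang et al. (2008) and Cai et al. (2009). We borrow from that work the idea of disguising a rough mean as noise. Aronow and Lopatto (2026) and Dobriban et al. (2026) obtain faster low-smoothness rates for a constant variance, with risk averaged over a random design. Here the variances are unequal, the design is conditioned on, and the criterion concerns the interval itself.

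**Edgeworth expansions.** The smooth function model is due to Bhattacharya and Ghosh (1978), and the cancellation of $n^{-1/2}$ terms in two-sided coverage is classical (Hall, 1992). Smoothing by a small independent variable is also known (Lahiri, 1993). Bentkus et al. (1997) control remainders by iterated differences, for symmetric statistics of i.i.d. variables under Cramér's condition. We use differences over random blocks, since our statistic is not symmetric and the observations are not identically distributed.

### 1.4 Outline of the paper

Section 2 gives the coverage formula and the variance estimators. Section 3 applies them to estimating equations and to the minimax problem. All proofs are in the appendices.

### 1.5 Notation

Fix $\alpha\in(0,1)$ and write $z_*=z_{1-\alpha/2}$. We use $\mathbb P_{\mathbf Z}$ and $\mathbb E_{\mathbf Z}$ for probability and expectation given $\mathbf Z$. Functions of the attribute are identified with their vectors of values at $Z_1,\dots,Z_n$. The Euclidean or Frobenius norm is $|\cdot|$, the $L_p$ norm is $\|\cdot\|_p$, and $\preceq$ is the semidefinite order. Constants $c,C>0$ may change between lines.

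## 2 Conditional Inference

### 2.1 Conditionally valid inference

**Definition 2.1** (Balanced matrix). A symmetric $n\times n$ matrix $A=A(\mathbf Z)$ is *$K$-balanced* if

$$0\preceq A\preceq 4I,\qquad A\mathbf 1=0,\qquad A_{ii}\le1\ \text{ for all } i,\qquad \operatorname{tr}A\ge n-K.$$

We write $\|y\|_A^2=y^\top Ay/n$.

Given estimated influence values $\hat\phi=(\hat\phi_1,\dots,\hat\phi_n)$, set

$$\hat\sigma^2=\|\hat\phi\|_A^2,\qquad b_n=\|\varphi\|_A^2 .$$

Let $U$ be independent of the data, with density proportional to $(\sin(u/6)/u)^6$. It is symmetric, has a finite fourth moment, and its characteristic function vanishes outside $[-1,1]$. With $\nu=\mathbb EU^2$ and $h\ge0$, our interval is

$$\hat I_h=\Big[\hat\theta_n+\frac{hU}{n}\pm\frac{z_*}{\sqrt n}\sqrt{\hat\sigma^2+\nu h^2/n}\Big]. \tag{2.1}$$

The choice $h=0$ gives the Wald interval in (1.3).

We first treat smooth functions of means. These include the least-squares coefficients and the difference-in-means estimator used as examples by Jin and Rothenhäusler. The next two assumptions concern one realization $\mathbf Z$, which need not come from a super-population.

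**Assumption 2.2** (Smooth function of means). Given $\mathbf Z$, the vectors $X_1,\dots,X_n\in\mathbb R^q$ are independent with means $\mu_i$. With bars denoting averages,

$$\hat\theta_n=H(\bar X),\qquad \theta_n^{\rm cond}=H(\bar\mu),\qquad \hat\phi_i=\nabla H(\bar X)^\top(X_i-\bar X).$$

On the ball of radius $1/K$ about $\bar\mu$, the function $H$ is $C^4$ and its derivatives of orders one to four are bounded by $K$.

Put $\epsilon_i=X_i-\mu_i$, $\gamma=\nabla H(\bar\mu)$ and $\varphi_i=\gamma^\top(\mu_i-\bar\mu)$. Define

$$\sigma_n^2=\frac1n\sum_i\mathbb E_{\mathbf Z}(\gamma^\top\epsilon_i)^2,\qquad \kappa_n=\frac{1}{n\sigma_n^2}\sum_i\mathbb E_{\mathbf Z}(\gamma^\top\epsilon_i)^4 .$$

**Assumption 2.3** (Moment condition). Each of the quantities

$$\frac1n\sum_i\mathbb E_{\mathbf Z}|\epsilon_i|^4,\qquad \max_i\mathbb E_{\mathbf Z}|\epsilon_i|^2,\qquad \frac1n\sum_i|\mu_i-\bar\mu|^2,\qquad \sigma_n^{-2}$$

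is at most $K$.

Let $\rho(x)=2\Phi(z_*\sqrt{1+x})-1$. On $[-1/2,\infty)$ this function is increasing and Lipschitz, and $\rho(0)=1-\alpha$. The following main result is proved in Appendices A.1 and A.2.

**Theorem 2.4** (Finite-sample conditional coverage). Suppose Assumptions 2.2 and 2.3 hold and $A$ is $K$-balanced. There is $C=C(K,q,\alpha)$ such that, whenever $\kappa_n\le h^2\le K\sqrt n$,

$$\left|\mathbb P_{\mathbf Z}(\theta_n^{\rm cond}\in\hat I_h)-\rho\Big(\frac{b_n}{\sigma_n^2+\nu h^2/n}\Big)\right|\le\frac Cn . \tag{2.2}$$

In particular,

$$1-\alpha-\frac Cn\le\mathbb P_{\mathbf Z}(\theta_n^{\rm cond}\in\hat I_h)\le1-\alpha+C\Big(b_n+\frac1n\Big). \tag{2.3}$$

For $h=0$, both statements hold with the remainder $1/n$ replaced by $1/\sqrt n$.

**Remark 2.5.** The assumptions bound $\kappa_n$, so $h=\log n$ is allowed for all large $n$ and requires no knowledge of $K$. For $h=0$, the order $n^{-1/2}$ cannot be improved, as the binomial Wald interval shows (Brown et al., 2002).

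The remainders in (1.2) may vanish arbitrarily slowly, so (1.2) alone yields no rate. It does yield the limiting form of (2.2), as we show in Appendix A.3.

**Theorem 2.6** (Asymptotically linear estimators). Let $(D_i,Z_i)$ be i.i.d. Suppose (1.2) holds with $\mathbb E\phi^2<\infty$ and $\sigma>0$, and that $n^{-1}\sum_i(\hat\phi_i-\phi(D_i))^2=o_P(1)$. If $A$ is $K$-balanced for a fixed $K$ and $h=o(\sqrt n)$, then

$$\mathbb P_{\mathbf Z}(\theta_n^{\rm cond}\in\hat I_h)=\rho(b_n/\sigma^2)+o_P(1).$$

The $\hat\phi_i$ may be computed from the full sample.

### 2.2 Estimation of variance

We now construct balanced matrices for which $b_n$ is small. Each observation starts with one unit of weight. Each step spends as much weight as it safely can on a quadratic form that annihilates a given function space. Proofs are in Appendix B.

For a subspace $\mathcal V\subset\mathbb R^n$ and weights $r\in[0,1]^n$, let $\mathcal B(\mathcal V,r)$ be the set of symmetric matrices $B$ with

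$$0\preceq B\preceq2\operatorname{Diag}(B),\qquad B\mathcal V=0,\qquad B_{ii}\le r_i,\qquad \sum_i(r_i-B_{ii})\le2\dim\mathcal V. \tag{2.4}$$

**Lemma 2.7.** The set $\mathcal B(\mathcal V,r)$ is never empty.

Finding an element is a semidefinite feasibility problem. For definiteness, one may take the solution of least norm, here and in Appendix B.3.

Let $\psi_1\equiv1,\psi_2,\dots$ be functions of the attribute. Write

$$\mathcal V_k=\operatorname{span}(\psi_1,\dots,\psi_k)\subset\mathbb R^n,\qquad e_k(f)=\min_{g\in\mathcal V_k}\max_i|f_i-g_i|.$$

**Algorithm 1** Variance matrix from a dictionary

1. **Input:** the attributes and the dictionary. Set $r=\mathbf 1$, and let $J\ge0$ be the least integer with $2^{J+2}\ge n$.
2. For $j=J,J-1,\dots,0$, choose $B_j\in\mathcal B(\mathcal V_{2^j},r)$ and subtract its diagonal from $r$.
3. **Output:** $A=\sum_jB_j$.

**Proposition 2.8** (Arbitrary attribute spaces). For every $\mathbf Z$, the output of Algorithm 1 is $2$-balanced, and

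$$\|f\|_A^2\le\frac{16}n\sum_{k=1}^ne_k(f)^2\qquad\text{for all }f\in\mathbb R^n. \tag{2.5}$$

If the $Z_i$ are i.i.d., the $\psi_k$ are square integrable, and $\varphi$ lies in their closed span in $L_2$, then $b_n\to0$ almost surely.

On a standard Borel space, the indicators of a countable generating algebra have dense span under every distribution. With this dictionary, Theorem 2.6 gives (1.3) with no further condition on $\varphi$.

Let $\mathcal H(\beta,L)$ be the Hölder ball on $[0,1]^d$. Its members have all derivatives of order at most $m=\lceil\beta\rceil-1$ bounded by $L$, and those of order $m$ are $(\beta-m)$-Hölder with constant $L$. Approximation errors of order $k^{-\beta/d}$ in (2.5) would cost a logarithm at $\beta=d/2$. A localized construction avoids this loss.

**Proposition 2.9** (Attributes in a cube). For every $\mathbf Z\in([0,1]^d)^n$ there is a $K_d$-balanced matrix $A$, with $K_d$ depending only on $d$, such that for all $\beta,L>0$,

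$$\sup_{f\in\mathcal H(\beta,L)}\|f\|_A^2\le C(\beta,d)\,L^2\,n^{-\min(2\beta/d,\,1)}.$$

The points may be repeated, clustered or confined to a lower-dimensional set.

## 3 Applications

### 3.1 Estimating equations

Theorem 2.4 extends to parameters defined by (1.1). Throughout this subsection, the $D_i$ are independent given $\mathbf Z$ and $A$ is $K$-balanced. The proof is in Appendix C.1.

**Corollary 3.1.**

(a) *Arbitrary scalar scores.* Suppose Assumption 2.3 holds for $X_i=s(D_i,\theta_n^{\rm cond})\in\mathbb R$ and $\gamma=1$. Write $s_\theta=(s(D_i,\theta))_{i\le n}$. Then the conclusions of Theorem 2.4 hold for the set

$$\Big\{\theta:\ |\bar s_\theta+hU/n|\le z_*n^{-1/2}\big(\|s_\theta\|_A^2+\nu h^2/n\big)^{1/2}\Big\}.$$

(b) *Smooth vector scores.* Let $\theta$ and $s$ take values in $\mathbb R^p$. Let $X_i$ list the derivatives of $s(D_i,\cdot)$ of orders zero to three at $\theta_n^{\rm cond}$, and put $\dot M=n^{-1}\sum_i\mathbb E_{\mathbf Z}\partial_\theta s(D_i,\theta_n^{\rm cond})$. Suppose that:

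- on the ball of radius $1/K$ about $\theta_n^{\rm cond}$, $s(D_i,\cdot)$ is $C^4$ with fourth derivatives bounded by $\zeta(D_i)$, where $n^{-1}\sum_i\mathbb E_{\mathbf Z}\zeta(D_i)^4\le K$;
- $|\bar\mu|\le K$ and $|\dot M^{-1}|\le K$;
- Assumption 2.3 holds with $\gamma^\top X_i=-[\dot M^{-1}s(D_i,\theta_n^{\rm cond})]_1$.

Let $\hat\theta_n$ be the root of $\sum_is(D_i,\theta)=0$, taken nearest to $\theta_n^{\rm cond}$ if it is not unique, and let

$$\hat\phi_i=-\Big[\Big(\frac1n\sum_j\partial_\theta s(D_j,\hat\theta_n)\Big)^{-1}s(D_i,\hat\theta_n)\Big]_1 .$$

Then the conclusions of Theorem 2.4 hold for the interval (2.1) for the first coordinate.

Part (a) needs no continuity in $\theta$, so it covers quantiles. Part (b) covers, for example, misspecified logistic regression.

### 3.2 The optimal accuracy of conditional inference

Consider the conditional mean $\theta_n^{\rm cond}=n^{-1}\sum_i\mathbb E_{\mathbf Z}Y_i$, estimated by $\bar Y$. Fix $\mathbf Z$ and a function class $\mathcal F$. Let $\mathcal P(\mathcal F)$ consist of the conditional laws under which the $Y_i$ are independent and, for some $\theta\in\mathbb R$ and $f\in\mathcal F$,

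$$\mathbb E_{\mathbf Z}Y_i=\theta+f(Z_i),\qquad \operatorname{Var}_{\mathbf Z}Y_i\ge\tfrac12,\qquad \mathbb E_{\mathbf Z}(Y_i-\mathbb E_{\mathbf Z}Y_i)^4\le50 .$$

The numerical bounds are chosen for convenience.

Coverage alone is not a useful criterion, since a coin toss between $\mathbb R$ and $\varnothing$ has exact coverage. We therefore also compare length with that of the Wald interval with known variance. For a possibly randomized confidence set $I$, let $\mathcal R(I;\mathcal F)$ be the least $\varepsilon\ge0$ such that, throughout $\mathcal P(\mathcal F)$,

$$\mathbb P_{\mathbf Z}(\theta_n^{\rm cond}\in I)\ge1-\alpha-\varepsilon,\qquad \mathbb E_{\mathbf Z}\operatorname{Leb}(I)\le(1+\varepsilon)\frac{2z_*\sigma_n}{\sqrt n}. \tag{3.1}$$

**Proposition 3.2** (Lower bound). Suppose $\mathcal F$ contains $0$ and realizes every vector $(\pm\tau_1,\dots,\pm\tau_n)$ on $\mathbf Z$, where $0\le\tau_i\le1/2$. Then every confidence set satisfies

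$$\mathcal R(I;\mathcal F)\ge\frac{c(\alpha)}n\Big(1+\sum_i\tau_i^2\Big).$$

Call $\mathbf Z$ *$c_0$-spread* if at least $n/2$ of its points are at sup-distance more than $c_0n^{-1/d}$ from all the other points.

**Theorem 3.3** (Minimax accuracy). Let $d\ge1$ and $\beta,L>0$.

(a) Use the matrix of Proposition 2.9 and $h=10$. For every $\mathbf Z$,

$$\mathcal R(\hat I_{10};\mathcal H(\beta,L))\le Cn^{-\min(2\beta/d,\,1)}.$$

The absolute coverage error obeys the same bound, and the undercoverage is at most $C/n$.

(b) For every $c_0$-spread $\mathbf Z$,

$$\inf_I\mathcal R(I;\mathcal H(\beta,L))\ge c\,n^{-\min(2\beta/d,\,1)}.$$

Here $C$ depends on $(\alpha,\beta,d,L)$, and $c$ also depends on $c_0$. If the $Z_i$ are i.i.d. with a bounded density, there is $c_0>0$ such that, almost surely, $\mathbf Z$ is $c_0$-spread for all large $n$.

The proofs are in Appendices C.2 and C.3. For $\beta\le d/4$, the nonrandomized interval $\hat I_0$ is also rate-optimal.

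**Remark 3.4** (Sharpness for dictionaries). Let $1/2\ge a_1\ge a_2\ge\dots\ge0$ and $\mathcal F=\{f:e_k(f)\le a_k\text{ for all }k\le n\}$. Algorithm 1 gives $\mathcal R\le C(1+\sum_{k\le n}a_k^2)/n$, by the proof of part (a). This bound is attained for distinct attributes and the dictionary $\psi_k=\mathbb 1\{\cdot=Z_{k-1}\}$, $2\le k\le n$, because Proposition 3.2 then applies with $\tau_i=a_i$.

## 4 Discussion

The unknown conditional mean affects conditional inference much less than regression rates suggest. It does not affect the order of the undercoverage bound. Its cost in length is $n^{-2\beta/d}$ until this reaches $1/n$, which is already the cost of an unknown Gaussian variance.

The $O(1/n)$ formula uses randomization, bounded conditional variances, and more structure than asymptotic linearity. We have not optimized the constants, which grow quickly with $d$ in Proposition 2.9, and we make no claim about numerical performance.

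## A Proofs of Results in Section 2.1

### A.1 Proof of Theorem 2.4

In Appendices A.1 and A.2, all expectations are conditional on $\mathbf Z$, and constants depend only on $(K,q,\alpha)$. We may assume that $n$ exceeds such a constant. Dividing $H$ and $h$ by $\sigma_n$, we may also assume $\sigma_n=1$. Then $1\le\kappa_n\le C$. Put

$$V=n^{-1/2}\sum_i\epsilon_i,\qquad S=\gamma^\top V,\qquad \tau=h/\sqrt n,\qquad t_n=(n/\kappa_n)^{1/2}\le\sqrt n .$$

**The variance estimator.** Since $A\mathbf 1=0$, we have $\hat\sigma^2=\nabla H(\bar X)^\top\hat\Sigma\,\nabla H(\bar X)$, where $\hat\Sigma=n^{-1}\sum_{i,j}A_{ij}X_iX_j^\top$. Its mean $\Sigma=\mathbb E\hat\Sigma$ satisfies $|\Sigma|\le C$ and

$$\gamma^\top\Sigma\gamma=b_n+\frac1n\sum_iA_{ii}\mathbb E(\gamma^\top\epsilon_i)^2=1+b_n+O(1/n). \tag{A.1}$$

With $a_i=\sum_jA_{ij}(\mu_j-\bar\mu)$, we can write $\hat\Sigma-\Sigma=n^{-1}\sum_i\ell_i+n^{-1/2}\Xi$, where

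$$\ell_i=A_{ii}(\epsilon_i\epsilon_i^\top-\mathbb E\epsilon_i\epsilon_i^\top)+a_i\epsilon_i^\top+\epsilon_ia_i^\top,\qquad \Xi=n^{-1/2}\sum_{i\ne j}A_{ij}\epsilon_i\epsilon_j^\top .$$

Define

$$c_{ij}=n^{-1}A_{ij}^2\|\epsilon_i\|_4^2\|\epsilon_j\|_4^2,\qquad c_i=n^{-1}\big(\|\epsilon_i\|_4^2+\|\ell_i\|_2^2\big)+\sum_jc_{ij}.$$

We have $\sum_i|a_i|^2\le Cn$ and $\sum_jA_{ij}^2\le4A_{ii}\le4$. Assumption 2.3 and $2xy\le x^2+y^2$ therefore give

$$\sum_{i,j}c_{ij}\le\sum_ic_i\le C. \tag{A.2}$$

Hence $W=(V/\sqrt n,\hat\Sigma-\Sigma)$ satisfies $\mathbb E|W|^2\le C/n$. Also $\mathbb E|V|^4\le C$.

**Localization.** Let $\sigma_*^2=\gamma^\top\Sigma\gamma+\nu\tau^2$, which is at least $1/2$ by (A.1). Choose a small constant $\delta>0$. On $\{|W|\le\delta\}$,

$$\sqrt n(\hat\theta_n-\theta_n^{\rm cond})=S+\sqrt n\,r(V/\sqrt n),\qquad \sqrt{\hat\sigma^2+\nu\tau^2}=\sigma_*+g(W),$$

for smooth functions with $r(0)=0$, $\nabla r(0)=0$ and $g(0)=0$. Multiplying by cutoffs, we extend $r$ and $g$ to $C^3$ functions whose derivatives of orders up to three are globally bounded by $C$.

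For $x=\pm z_*$, put

$$G_x=\sqrt n\,r(V/\sqrt n)-xg(W),\qquad F_x(y)=\mathbb P(S+G_x+\tau U\le y).$$

Since $\mathbb P(|W|>\delta)\le C/n$,

$$\mathbb P(\theta_n^{\rm cond}\in\hat I_h)=F_{z_*}(z_*\sigma_*)-F_{-z_*}\big((-z_*\sigma_*)-\big)+O(1/n). \tag{A.3}$$

In particular, it does not matter how the interval is defined when $\bar X$ lies outside the domain of $H$.

**Lemma A.1.** There are real numbers $k_1,k_2,k_3$, bounded by $C$ and not depending on $x$, such that $P_x(w)=k_1w+xk_2w^2+k_3w^3$ satisfies, for $|t|\le t_n$,

$$\Big|\mathbb Ee^{\mathrm it(S+G_x)}-e^{-t^2/2}\big(1+n^{-1/2}P_x(\mathrm it)\big)\Big|\le\frac Cn\min(|t|,|t|^{-1/2}). \tag{A.4}$$

**Inversion.** Suppose $\kappa_n\le h^2\le C\sqrt n$, and let $\omega$ be the characteristic function of $U$. Then $\omega(\tau t)=0$ for $|t|>t_n$. For every $t$,

$$|\omega(\tau t)-e^{-\nu\tau^2t^2/2}|\le C\tau^4t^4\le Ct^4/n .$$

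Put $\varsigma^2=1+\nu\tau^2$. For all real $t$, the characteristic function of $F_x$ thus differs from $e^{-\varsigma^2t^2/2}(1+n^{-1/2}P_x(\mathrm it))$ by at most $Cn^{-1}\min(|t|,|t|^{-1/2})$. This bound is integrable against $dt/|t|$. Fourier inversion gives

$$\sup_y|F_x(y)-\Psi_x(y)|\le C/n,\qquad \Psi_x(y)=\big(1+n^{-1/2}P_x(-\partial_y)\big)\Phi(y/\varsigma). \tag{A.5}$$

The functions $\Phi'$ and $\Phi'''$ are even. The function $\Phi''$ is odd, and its coefficient is odd in $x$. Therefore

$$\Psi_{z_*}(y)-\Psi_{-z_*}(-y)=2\Phi(y/\varsigma)-1 .$$

By (A.1), $\sigma_*^2/\varsigma^2=1+b_n/\varsigma^2+O(1/n)$. Substitution in (A.3) proves (2.2), and (2.3) follows from the properties of $\rho$.

For $h=0$, apply Esseen's smoothing inequality with cutoff $t_n$ to (A.4). This gives (A.5) with error $C/n+C/t_n\le C/\sqrt n$. The rest is unchanged. ∎

### A.2 Proof of Lemma A.1

Write $G=G_x$, $\xi_i=\gamma^\top\epsilon_i/\sqrt n$ and $\chi_i=\mathbb Ee^{\mathrm it\xi_i}$. Symmetrization and $\cos u\le1-u^2/2+u^4/24$ give $1-|\chi_i|^2\ge t^2\mathbb E\xi_i^2-t^4\mathbb E\xi_i^4/3$. Since $\sum_i\mathbb E\xi_i^4=t_n^{-2}$,

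$$\sum_i(1-|\chi_i|)\ge t^2/3\qquad\text{for }|t|\le t_n. \tag{A.6}$$

Define

$$G^\circ=\frac{V^\top\nabla^2r(0)V}{2\sqrt n}-x\nabla g(0)\cdot W,\qquad F=e^{\mathrm itG}-1-\mathrm itG^\circ .$$

Taylor's theorem gives $\mathbb EG^2\le C/n$ and $\mathbb E|G-G^\circ|\le C/n$. Hence

$$\mathbb E|F|\le C(|t|+t^2)/n. \tag{A.7}$$

Steps 1–3 bound $|\mathbb Ee^{\mathrm itS}F|$ by the right side of (A.4). For $|t|\le2$ this follows from (A.7), so in those steps we take $2<|t|\le t_n$.

**Step 1: resampling three blocks.** Let $p=|t|^{-5/3}<1/3$. Independently assign each index to one of the blocks $J_1,J_2,J_3$, with probability $p$ each, and otherwise to $J_0$. We first condition on these blocks.

Let $(\epsilon_i')$ be an independent copy of $(\epsilon_i)$. For $u\in\{0,1\}^3$, let $F^u$ be $F$ computed with $\epsilon_i'$ in place of $\epsilon_i$ on the blocks $J_k$ with $u_k=1$. Put $\Delta F=\sum_u(-1)^{u_1+u_2+u_3}F^u$.

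If $u_k=1$, then $\sum_{i\in J_k}\xi_i$ is independent of the pair formed by $F^u$ and the rest of $S$. Consequently

$$|\mathbb Ee^{\mathrm itS}F|\le\mathbb E|\Delta F|+4\,\mathbb E|F|\sum_{k=1}^3\prod_{i\in J_k}|\chi_i|. \tag{A.8}$$

Each term of $G^\circ$ involves at most two observations. Thus $\Delta G^\circ=0$ and $\Delta F=\Delta e^{\mathrm itG}$.

**Step 2: the third difference.** Extend $V,W,\Xi$ multilinearly from $u\in\{0,1\}^3$ to $[0,1]^3$. Define $G(u)=\sqrt n\,r(V(u)/\sqrt n)-xg(W(u))$. Then $V(u)$ is affine and $\partial_1\partial_2\partial_3W(u)=0$. Set

$$R_k=n^{-1/2}\Big(\Big|\sum_{J_k}\epsilon_i\Big|+\Big|\sum_{J_k}\epsilon_i'\Big|\Big),\qquad N=\prod_{k=0}^3(1+R_k),\qquad \Lambda_k=n^{-1/2}\Big|\sum_{J_k}(\ell_i-\ell_i')\Big|,$$

$$\Xi_k=\sup_u|\partial_k\Xi(u)|,\qquad \Xi_{kl}=\sup_u|\partial_k\partial_l\Xi(u)|,\qquad M_k=NR_k+\Lambda_k+\Xi_k .$$

We have $|V(u)|\le N$ and $|\nabla r(w)|\le C|w|$. For distinct $k,l$, the chain rule gives

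$$\begin{aligned}
|\partial_kG|&\le Cn^{-1/2}M_k,\\
|\partial_k\partial_lG|&\le Cn^{-1/2}(M_kM_l+\Xi_{kl}),\\
|\partial_1\partial_2\partial_3G|&\le Cn^{-1}\Theta,
\end{aligned}$$

where $\Theta=M_1M_2M_3+\Xi_{12}M_3+\Xi_{13}M_2+\Xi_{23}M_1$. Now integrate $\partial_1\partial_2\partial_3e^{\mathrm itG(u)}$ over the cube. Since $1\le|t|\le\sqrt n$,

$$|\Delta F|\le C\big(|t|^3n^{-3/2}+t^2n^{-1}+|t|n^{-1}\big)\Theta\le Ct^2\Theta/n. \tag{A.9}$$

**Step 3: moments of $\Theta$.** Let $x_k^2=\sum_{i\in J_k}c_i$ and $x_{kl}^2=\sum_{i\in J_k,j\in J_l}c_{ij}$.

For martingale differences $d_i$, Burkholder's and Minkowski's inequalities give $\|\sum d_i\|_4^2\le C\sum\|d_i\|_4^2$. Apply this once to linear forms and twice to off-diagonal quadratic forms. The suprema defining $\Xi_k$ and $\Xi_{kl}$ are attained at vertices. There, $\partial_k\Xi$ involves only pairs meeting $J_k$, and $\partial_k\partial_l\Xi$ only pairs joining $J_k$ to $J_l$. We obtain

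$$\|R_k\|_4+\|\Lambda_k\|_2+\|\Xi_k\|_4\le Cx_k\le C,\qquad \|\Xi_{kl}\|_4\le Cx_{kl},$$

and also $\|R_0\|_4\le C$. Independence of the blocks gives $\|NR_k\|_2\le Cx_k$. Thus $\mathbb E\,\Xi_{kl}M_m\le Cx_{kl}x_m$.

Next expand $M_1M_2M_3$. Consider a term with $a$ factors of type $NR_k$, $b$ of type $\Lambda_k$ and $c$ of type $\Xi_k$, where $a+b+c=3$. Use Hölder's inequality to separate the factors $\Xi_k$ in $L_4$. What remains is the $L_{4/(4-c)}$ norm of a product of four independent variables, one for each block. Each has one of the forms

$$(1+R_k)^a,\qquad (1+R_k)^aR_k,\qquad (1+R_k)^a\Lambda_k .$$

Always $a+1\le4-c$, and $a+2\le4-c$ when the third form occurs. By Hölder's inequality, their norms are at most $C$, $Cx_k$ and $Cx_k$, respectively. Hence $\mathbb EM_1M_2M_3\le Cx_1x_2x_3$.

Now average over the blocks. They are disjoint, so (A.2) shows that $(x_1x_2x_3)^2$ and $(x_{kl}x_m)^2$, for $\{k,l,m\}=\{1,2,3\}$, have means at most $Cp^3$. The mean of $\Theta$ is therefore at most $Cp^{3/2}$. By (A.6), the mean of $\prod_{i\in J_k}|\chi_i|$ is

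$$\prod_i\big(1-p(1-|\chi_i|)\big)\le e^{-pt^2/3}.$$

Combining (A.7)–(A.9),

$$|\mathbb Ee^{\mathrm itS}F|\le\frac{Ct^2}n\big(|t|^{-5/2}+e^{-|t|^{1/3}/3}\big)\le\frac Cn|t|^{-1/2}.$$

**Step 4: the main term.** It remains to expand $\mathbb Ee^{\mathrm itS}(1+\mathrm itG^\circ)$.

Suppose first that $n^{1/6}<|t|\le t_n$. The variable $G^\circ$ is a sum of $O(n^2)$ terms with bounded $L_1$ norms, each involving at most two observations. By (A.6), the expectation has modulus at most $Cn^3e^{-t^2/3}$. Both it and the approximation in (A.4) are then within the required error.

Now let $|t|\le n^{1/6}$. Then $|\chi_i-1|\le Ct^2/n\le1/2$, and

$$\log\chi_i=-t^2\mathbb E\xi_i^2/2+(\mathrm it)^3\mathbb E\xi_i^3/6+O(t^4\mathbb E\xi_i^4).$$

With $k_0=\sqrt n\sum_i\mathbb E\xi_i^3/6=O(1)$, summation gives

$$\mathbb Ee^{\mathrm itS}=e^{-t^2/2}\big(1+n^{-1/2}k_0(\mathrm it)^3+O((t^4+t^6)/n)\big). \tag{A.10}$$

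Define $\tilde{\mathbb E}Y=\mathbb E[e^{\mathrm itS}Y]/\mathbb Ee^{\mathrm itS}$. This functional factorizes over functions of distinct observations. For a centered function $y_i$ of $\epsilon_i$, we have $\tilde{\mathbb E}y_i=\mathbb E[e^{\mathrm it\xi_i}y_i]/\chi_i$ and $|\chi_i^{-1}-1|\le2|t|\|\xi_i\|_1$. It follows that

$$|\tilde{\mathbb E}y_i-\mathrm it\,\mathbb E\xi_iy_i|\le Ct^2\|\xi_i\|_4^2\|y_i\|_2 .$$

If $\sum_i\|y_i\|_2^2\le Cn$ and $Y=n^{-1/2}\sum_iy_i$, Cauchy–Schwarz yields

$$\tilde{\mathbb E}Y=\mathrm it\,\mathbb E[SY]+O(t^2/\sqrt n),\qquad |\mathbb E[SY]|\le C. \tag{A.11}$$

Also, $u_i=\tilde{\mathbb E}\epsilon_i$ satisfies $|u_i|\le C|t|/\sqrt n$. Put $\eta=\mathbb E[SV]$. Applying (A.11) to $\epsilon_i$ and to the centered $\epsilon_i\epsilon_i^\top$ gives

$$\begin{aligned}
\tilde{\mathbb E}[VV^\top]&=(\tilde{\mathbb E}V)(\tilde{\mathbb E}V)^\top+\frac1n\sum_i\big(\tilde{\mathbb E}[\epsilon_i\epsilon_i^\top]-u_iu_i^\top\big)\\
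&=(\mathrm it)^2\eta\eta^\top+\mathbb E[VV^\top]+O\big((1+t^4)/\sqrt n\big).
\end{aligned}$$

The off-diagonal part of $A$ has bounded operator norm, so

$$|\tilde{\mathbb E}[n^{-1/2}\Xi]|=\Big|\frac1n\sum_{i\ne j}A_{ij}u_iu_j^\top\Big|\le\frac Cn\sum_i|u_i|^2\le\frac{Ct^2}n .$$

Together with (A.11) for $\epsilon_i$ and $\ell_i$, this gives $\tilde{\mathbb E}W=\mathrm it\,n^{-1/2}\eta'+O(t^2/n)$ for a bounded real vector $\eta'$. Therefore

$$\mathrm it\,\tilde{\mathbb E}G^\circ=\frac1{\sqrt n}\Big\{\frac{\mathrm it}2\mathbb E[V^\top\nabla^2r(0)V]-x(\mathrm it)^2\nabla g(0)\cdot\eta'+\frac{(\mathrm it)^3}2\eta^\top\nabla^2r(0)\eta\Big\}+O\Big(\frac{|t|+|t|^5}n\Big).$$

Multiplying $1+\mathrm it\,\tilde{\mathbb E}G^\circ$ by (A.10) gives the approximation in (A.4), with a polynomial of the stated form. The error is at most $Cn^{-1}|t|e^{-t^2/4}$. ∎

### A.3 Proof of Theorem 2.6

Let $\epsilon_i=\phi(D_i)-\varphi(Z_i)$. Apply the strong law to $\mathbb E[\epsilon_i^2\mathbb 1\{|\epsilon_i|>M\}\mid Z_i]$ for each integer $M\ge0$. Almost surely, the conditional Lindeberg condition holds and the average conditional variance tends to $\sigma^2$. So the conditional distribution function of $n^{-1/2}\sum_i\epsilon_i$ converges uniformly to $\Phi(\cdot/\sigma)$, almost surely.

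Let $\epsilon_i^M$ be $\epsilon_i\mathbb 1\{|\epsilon_i|\le M\}$ minus its conditional mean. Note that $b_n\le4|\varphi|^2/n=O_P(1)$. As in Appendix A.1, the variable $\|\varphi+\epsilon^M\|_A^2$ has conditional variance at most $C_M(1+b_n)/n$. Its conditional mean is

$$b_n+\frac1n\sum_iA_{ii}\mathbb E_{\mathbf Z}(\epsilon_i^M)^2=b_n+\mathbb E(\epsilon_1^M)^2+o_P(1).$$

Since $\|y\|_A\le2|y|/\sqrt n$,

$$\big|\hat\sigma-\|\varphi+\epsilon^M\|_A\big|\le2\|\epsilon_1-\epsilon_1^M\|_2+o_P(1).$$

Letting $M\to\infty$ gives $\hat\sigma=(\sigma^2+b_n)^{1/2}+o_P(1)$.

By (1.2), $\sqrt n(\hat\theta_n+hU/n-\theta_n^{\rm cond})=n^{-1/2}\sum_i\epsilon_i+o_P(1)$. Events of vanishing probability have conditional probability $o_P(1)$, by Markov's inequality. As $b_n$ is a function of $\mathbf Z$, the result follows. ∎

## B Proofs of Results in Section 2.2

### B.1 Proof of Lemma 2.7

We use a ridge version of the reweighting of Cohen et al. (2015). Let the columns of $\Psi$ be a basis of $\mathcal V$, and let $v_i^\top$ be its rows. For $\lambda>0$ and $W=\operatorname{Diag}(w)$, define

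$$l_i(w)=w_iv_i^\top(\Psi^\top W\Psi+\lambda I)^{-1}v_i .$$

These functions are continuous on $w\ge0$ and sum to at most $\dim\mathcal V$. Moreover, $l_i$ is nonincreasing in $w_j$ for $j\ne i$.

Maximize $\sum_iw_i$ over the nonempty compact set $\{0\le w\le r:\max_il_i(w)\le1/2\}$. At a maximizer, each $i$ has $w_i=r_i$ or $l_i=1/2$, since otherwise $w_i$ could be increased. Put

$$B=W-W\Psi(\Psi^\top W\Psi+\lambda I)^{-1}\Psi^\top W,$$

so that

$$y^\top By=\min_a\Big\{\sum_iw_i(y_i-v_i^\top a)^2+\lambda|a|^2\Big\}.$$

Then $B_{ii}=w_i(1-l_i)\in[w_i/2,r_i]$, and $0\preceq B\preceq W\preceq2\operatorname{Diag}(B)$. In both cases above, $r_i-B_{ii}\le2l_i$. Finally, $(\Psi a)^\top B\Psi a\le\lambda|a|^2$. Any limit point of $B$ as $\lambda\downarrow0$ satisfies (2.4). ∎

### B.2 Proof of Proposition 2.8

By (2.4), the total weight is at most $2^{j+2}$ before step $j$ and at most $2$ at the end. Also $A\preceq2\operatorname{Diag}(A)\preceq2I$ and $A\mathbf 1=0$. Thus $A$ is $2$-balanced.

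For a best approximation $g\in\mathcal V_{2^j}$ to $f$,

$$f^\top B_jf=(f-g)^\top B_j(f-g)\le2\operatorname{tr}(B_j)\,e_{2^j}(f)^2\le16\sum_{2^{j-1}<k\le2^j}e_k(f)^2 .$$

Summing over $j$ proves (2.5).

For the last claim, let $g$ be a linear combination of $\psi_1,\dots,\psi_k$. By (2.5) and square integrability, $\|g\|_A^2\le16k\max_ig(Z_i)^2/n\to0$ almost surely. By the strong law, $\limsup_n\|\varphi-g\|_A\le2\|\varphi(Z)-g(Z)\|_2$, which can be made arbitrarily small. ∎

### B.3 Proof of Proposition 2.9

Let $\mathcal V$ consist of the polynomials of degree at most $d/2$, evaluated on $\mathbf Z$. Let $k$ be the dimension of this polynomial space. Subdivide $[0,1]^d$ recursively, splitting each cube into $M^d$ congruent, disjoint children.

For $M=M(d)\ge2$ large enough, there is $C_0=C_0(d)\ge1$ with the following property. If a probability measure $\pi$ on a cube $Q$ gives equal mass to its children, then every such polynomial $P$ satisfies

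$$\sup_QP^2\le C_0\int P^2\,d\pi. \tag{B.1}$$

Indeed, by equivalence of norms, the Lebesgue average of $P^2$ on $Q$ is at least $c\sup_QP^2$. It differs from $\int P^2d\pi$ by at most $CM^{-1}\sup_QP^2$.

Set $N_0=\lceil8C_0^2kM^d\rceil$ and $K_d=N_0$. If $n<N_0$, take $A=0$. Otherwise let $D$ be the least integer with $M^{Dd}\ge n$. Call a cube *heavy* if its depth is at most $D$ and it contains at least $N_0$ observations. Call it *full* if all its children are heavy. The root is heavy.

**Step 1: predictors on full cubes.** For each heavy $Q$, define a probability measure $\pi_Q$ on its observations. It is uniform if $Q$ has no heavy child. Otherwise it is the average of the measures of the heavy children.

Consider the chain of heavy cubes containing $Z_j$. At the bottom, $\pi_Q(j)\le1/N_0$. Going upward, this mass never increases, and it is divided by $M^d\ge2$ at each full cube. Hence

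$$\sum_{Q\text{ full}}\pi_Q(j)\le1/N_0. \tag{B.2}$$

For full $Q$, let $\mathcal K_Q$ be the reproducing kernel of the polynomials in $L_2(\pi_Q)$. By (B.1), $|\mathcal K_Q|\le C_0$ on $Q\times Q$. For observations $i,j$ in $Q$, put $c^Q_{ii}=0$ and

$$c_{ij}^Q=\frac{\mathcal K_Q(Z_i,Z_j)\pi_Q(j)}{1-\mathcal K_Q(Z_i,Z_i)\pi_Q(i)}\qquad(j\ne i).$$

The denominator is at least $1/2$. Thus $|c_{ij}^Q|\le2C_0\pi_Q(j)$, and $P(Z_i)=\sum_jc_{ij}^QP(Z_j)$ for each of our polynomials.

**Step 2: spending the weights.** Given $x\in[0,1]^n$, start with weights $1-x_i$. Visit the heavy cubes, children before parents. At $Q$, let $r^Q$ be the current weights restricted to $Q$, and put $m_Q=\sum_ir_i^Q$.

- If $Q$ is not full, choose $B_Q\in\mathcal B(\mathcal V,r^Q)$ and subtract its diagonal from the weights.
- If $Q$ is full, set all weights in $Q$ to zero and define $B_Q$ by
$$y^\top B_Qy=\sum_ir_i^Q\Big(y_i-\sum_jc_{ij}^Qy_j\Big)^2 .$$

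After the visit, at most $2k$ weight remains in $Q$. So $m_Q\le2kM^d$ for full cubes, and $m_Q\le N_0M^d$ for all heavy cubes of depth less than $D$. By Jensen's inequality and (B.2),

$$\sum_{Q\text{ full}}\sum_ir_i^Q\Big(\sum_jc_{ij}^Qy_j\Big)^2\le8C_0^2kM^d\sum_{Q\text{ full}}\sum_j\pi_Q(j)y_j^2\le|y|^2. \tag{B.3}$$

Let $A=\sum_QB_Q$. Each observation spends at most one unit of weight. Hence (2.4), (B.3) and $(a-b)^2\le2a^2+2b^2$ give $0\preceq A\preceq4I$. Also $A\mathbf 1=0$.

**Step 3: calibrating the diagonal.** Let $r^{\rm end}$ be the final weights, whose sum is at most $2k$. Then

$$A_{jj}=1-x_j-r_j^{\rm end}+x_j',\qquad x_j'=\sum_{Q\text{ full}}\sum_ir_i^Q(c_{ij}^Q)^2 .$$

By (B.3), $x'\in[0,1]^n$. The conditions of Step 2 are linear equations and closed convex constraints, jointly in $x$, the $r^Q$ and the $B_Q$. They define a compact convex set, on which $x'$ is a linear function.

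The correspondence sending $x$ to the set of attainable $x'$ therefore has a closed graph and convex values. The values are nonempty by Lemma 2.7. By Kakutani's fixed point theorem, we can arrange $x'=x$; finding such a solution is again a semidefinite feasibility problem. Then $A_{jj}=1-r_j^{\rm end}$, so $A$ is $2k$-balanced, and $2k\le K_d$.

**Step 4: the bias.** For $\beta>d/2$ we have $\mathcal H(\beta,L)\subset\mathcal H(d/2,CL)$, so assume $\beta\le d/2$. Each $B_Q$ is supported on $Q$ and annihilates the Taylor polynomial of $f$ there. Using (2.4) or $\sum_j|c_{ij}^Q|\le2C_0$,

$$f^\top B_Qf\le CL^2m_Q\operatorname{vol}(Q)^{2\beta/d}.$$

The cubes of depth $D$ carry total weight at most $n$, so they contribute at most $CL^2n^{1-2\beta/d}$. All other heavy cubes have $m_Q\le C$. If $\beta<d/2$, they contribute at most

$$CL^2\sum_{j<D}M^{j(d-2\beta)}\le CL^2n^{1-2\beta/d}.$$

If $\beta=d/2$, it suffices to bound the sum of the volumes of the heavy cubes with $m_Q>0$.

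A non-full heavy cube of depth less than $D$ has a non-heavy child. Non-heavy children of heavy cubes are pairwise disjoint, so these cubes have total volume at most $M^d$. The cubes of depth $D$ have total volume at most one.

A full cube passes no weight upward. Hence a full cube with $m_Q>0$ has a non-full heavy child, and such cubes have total volume at most $M^d(M^d+1)$. Thus $f^\top Af\le CL^2$. Dividing by $n$ completes the proof. ∎

## C Proofs of Results in Section 3

### C.1 Proof of Corollary 3.1

(a) Given $\mathbf Z$, the $X_i$ are independent, and $\bar\mu=0$ by (1.1). The set contains $\theta_n^{\rm cond}$ exactly when the interval (2.1) for $H(x)=x$ contains $\bar\mu$. Apply Theorem 2.4.

(b) Write the cubic Taylor polynomial of $s(D_i,\theta_n^{\rm cond}+\vartheta)$ as $T(\vartheta)X_i$. The implicit function theorem gives a smooth solution $\vartheta(x)$ of $T(\vartheta)x=0$ near $\bar\mu$, with $\vartheta(\bar\mu)=0$. The size of the neighborhood and the derivative bounds depend only on $K$ and $p$.

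Theorem 2.4 thus applies, with a larger $K$, to $H(x)=[\theta_n^{\rm cond}+\vartheta(x)]_1$. Put $\tilde\vartheta=\vartheta(\bar X)$. By implicit differentiation, $\nabla H(\bar\mu)$ is the stated $\gamma$, and the estimated influence values for $H$ are

$$\tilde\phi_i=-\big[\{\partial_\vartheta T(\tilde\vartheta)\bar X\}^{-1}T(\tilde\vartheta)X_i\big]_1 .$$

The inequality of Fuk and Nagaev (1971) states that independent centered real variables satisfy

$$\mathbb P\Big(\Big|\sum y_i\Big|>u\Big)\le Cu^{-4}\sum\mathbb Ey_i^4+2\exp\Big(-cu^2\big/\sum\mathbb Ey_i^2\Big).$$

By this and Chebyshev's inequality, with conditional probability at least $1-C/n$,

$$|\bar X-\bar\mu|\le n^{-3/8},\qquad \frac1n\sum_i\big(|X_i|^2+\zeta(D_i)^2\big)\le C.$$

Work on this event, with $n$ large. Then $|\tilde\vartheta|\le Cn^{-3/8}$, so the average score at $\theta_n^{\rm cond}+\tilde\vartheta$ is $O(|\tilde\vartheta|^4)=O(n^{-3/2})$.

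The map $\theta\mapsto\theta-\dot M^{-1}n^{-1}\sum_is(D_i,\theta)$ is a $1/2$-contraction of a small ball of constant radius about $\theta_n^{\rm cond}$ into itself. Its unique fixed point is $\hat\theta_n$, and $|\hat\theta_n-\theta_n^{\rm cond}-\tilde\vartheta|\le Cn^{-3/2}$.

The Jacobians in $\hat\phi$ and $\tilde\phi$ differ by $O(n^{-9/8})$. The scores differ by $O(n^{-3/2})$ in root mean square. Hence $\|\hat\phi-\tilde\phi\|_A\le Cn^{-9/8}$, and the endpoints of the two intervals differ by at most $Cn^{-3/2}$.

This shifts the arguments in (A.3) by at most $C/n$. The approximation (A.5) is uniform and $\Psi_x$ is Lipschitz, so the conclusions are unchanged. ∎

### C.2 Proof of Proposition 3.2

We use the classical device of averaging coverage minus a multiple of length over a diffuse prior; compare Joshi (1969). Suppose (3.1) holds. Put

$$\lambda=\Phi'(z_*),\qquad k_\sigma(u)=\frac{\Phi'(u/\sigma)-\lambda}\sigma,\qquad \Gamma=\int k_\sigma^+\,du=1-\alpha-2\lambda z_* .$$

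Note that $k_\sigma(u)>0$ exactly when $|u|<z_*\sigma$, and that $2\lambda z_*\le1$.

For $\sigma\in[1,2]$, i.i.d. $N(\theta,\sigma^2)$ observations belong to $\mathcal P(\mathcal F)$. Under this law, (3.1) gives

$$\mathcal L(\theta,\sigma):=\mathbb P(\theta\in I)-\frac{\lambda\sqrt n}\sigma\,\mathbb E\operatorname{Leb}(I)\ge\Gamma-2\varepsilon. \tag{C.1}$$

Write $I=I(\bar Y,R)$, where $R$ consists of the residuals $Y_i-\bar Y$ and any external randomization. Then $R$ is independent of $\bar Y$, and its law does not depend on $\theta$. Let

$$\iota(y,u,R)=\mathbb 1\{y-u/\sqrt n\in I(y,R)\},\qquad \chi_T(u,R)=\frac1{2T}\int_{-T}^T\iota(y,u,R)\,dy .$$

We have

$$\mathbb P(\theta\in I)=\int\sigma^{-1}\Phi'(u/\sigma)\,\mathbb E\iota(\theta+u/\sqrt n,u,R)\,du,\qquad \sqrt n\operatorname{Leb}(I)=\int\iota(\bar Y,u,R)\,du .$$

Restrict both integrals to $|u|\le\sqrt T$ and average over $\theta\in[-T,T]$. Shifting the first argument of $\iota$ by $a$ changes its average by at most $|a|/T$. As $T\to\infty$ with $n$ fixed, we obtain

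$$\frac1{2T}\int_{-T}^T\mathcal L(\theta,\sigma)\,d\theta\le\int_{|u|\le\sqrt T}k_\sigma(u)\,\mathbb E_\sigma\chi_T(u,R)\,du+o(1)=\Gamma-\mathcal D_T(\sigma)+o(1), \tag{C.2}$$

where

$$\mathcal D_T(\sigma)=\int_{|u|\le\sqrt T}|k_\sigma(u)|\;\mathbb E_\sigma\big|\chi_T(u,R)-\mathbb 1\{|u|<z_*\sigma\}\big|\,du\ge0 .$$

**The term $1/n$.** Let $\sigma_1=1+n^{-1/2}$. The Kullback–Leibler divergence between the laws of $R$ under $1$ and $\sigma_1$ is

$$(n-1)\Big(\log\sigma_1+\frac1{2\sigma_1^2}-\frac12\Big)\le n(\sigma_1-1)^2=1 .$$

By Pinsker's inequality, $\mathbb E_1\chi_T+\mathbb E_{\sigma_1}(1-\chi_T)\ge1-2^{-1/2}$ for every $u$. On the middle third of $[z_*,z_*\sigma_1]$, both $|k_1|$ and $|k_{\sigma_1}|$ are at least $c/\sqrt n$. Hence $\mathcal D_T(1)+\mathcal D_T(\sigma_1)\ge c/n$ for large $T$. Now (C.1) and (C.2) give $\varepsilon\ge c/n$.

**The term $\delta=n^{-1}\sum_i\tau_i^2$.** For $w\in\{-1,1\}^n$, let the $Y_i-\theta$ be independent with densities

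$$\Phi'(y)\big(1+w_i\tau_i\sqrt{\pi/2}\,\operatorname{sign}(y)\big).$$

These have means $w_i\tau_i$ and variances $1-\tau_i^2\ge3/4$. Their fourth central moments are at most $(3^{1/4}+1/2)^4<50$. So each of these laws belongs to $\mathcal P(\mathcal F)$ and has $\sigma_n^2=1-\delta$.

Their uniform mixture over $w$ is exactly the i.i.d. $N(\theta,1)$ law. Averaging the length bound in (3.1) shows that, under this Gaussian law,

$$\sqrt n\,\mathbb E\operatorname{Leb}(I)\le2z_*(1+\varepsilon)\sqrt{1-\delta}.$$

With the coverage bound, this gives $\mathcal L(\theta,1)\ge\Gamma-2\varepsilon+\lambda z_*\delta$ for every $\theta$. By (C.2), $\varepsilon\ge\lambda z_*\delta/2$. Averaging the two lower bounds proves the claim. ∎

### C.3 Proof of Theorem 3.3

(a) Take $X_i=Y_i$ and $H(x)=x$. Assumptions 2.2 and 2.3 hold throughout $\mathcal P(\mathcal H(\beta,L))$ with some $K=K(d,L)\ge\max(100,K_d)$, and $\kappa_n\le100=h^2$. The coverage statements follow from Theorem 2.4 and Proposition 2.9.

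Since $A_{ii}\le1$, we have $\mathbb E_{\mathbf Z}\hat\sigma^2\le\sigma_n^2+b_n$. By Jensen's inequality and $\sigma_n^2\ge1/2$,

$$\mathbb E_{\mathbf Z}\operatorname{Leb}(\hat I_{10})\le\frac{2z_*\sigma_n}{\sqrt n}\Big(1+b_n+\frac{100\nu}n\Big).$$

Proposition 2.9 now gives the length bound.

(b) We may assume $c_0\le1$. Put $a=c_0n^{-1/d}$, and let $\mathcal S$ index the points at sup-distance more than $a$ from all the others. Take a smooth function $\psi$ supported in $[-1/3,1/3]^d$ with $\psi(0)=1$. For a small $c_1=c_1(\beta,d,L)\le1/2$, every function

$$f_w=c_1a^\beta\sum_{i\in\mathcal S}w_i\,\psi\big((\cdot-Z_i)/a\big),\qquad w_i\in\{-1,1\},$$

lies in $\mathcal H(\beta,L)$, because the supports are separated by at least $a/3$. Proposition 3.2 with $\tau_i=c_1a^\beta\mathbb 1\{i\in\mathcal S\}$ gives $\mathcal R\ge c(n^{-1}+n^{-2\beta/d})$.

Finally, suppose the $Z_i$ are i.i.d. with density at most $\bar p$. Choose $c_0$ with $\bar p(2c_0)^d\le1/4$. A union bound gives $\mathbb E|\mathcal S|\ge3n/4$. Moving one point changes $|\mathcal S|$ by at most $2^d+1$, since at most $2^d$ isolated points lie within sup-distance $a$ of any location. The bounded differences inequality gives $\mathbb P(|\mathcal S|<n/2)\le e^{-cn}$, and the Borel–Cantelli lemma finishes the proof. ∎
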